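\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\K{\mathbf{K}}
\def\Q{\mathbf{Q}}
\def\Sp{\mathbb{S}}
\def\Pos{\mathcal{P}}
\def\QM{\mathcal{Q}}
\def\om{\mathrm{OM}}
\def\Mo{\mathrm{M}}
\def\eps{\varepsilon}

\begin{document}
\title[Relaxations of logarithmic order for ordered weighted averages]{Semidefinite relaxations of logarithmic order for minimizing ordered weighted averages of rational functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the minimization of an ordered weighted average of $m$ rational functions, with polynomial weights of arbitrary sign, over a compact semialgebraic set in $\R^n$. The hierarchy of Blanco, El-Haj-Ben-Ali and Puerto for this problem uses $m^2$ extra variables and, for nonconstant denominators, an order at least $m/2$. We give a hierarchy whose semidefinite blocks involve at most $n+1$ variables. Its error at order $r$ is $O((\log m+\log^2r)/r)$, and $O(\log m/r)$ when the constraints satisfy a linear error bound. The latter rate is sharp for this hierarchy, jointly in $m$ and $r$. A single rank test on an $n$-variate moment matrix certifies exactness, and for generic data it succeeds at a finite order, even if several functions tie at a minimizer. The error bounds extend to Euclidean ordered median location problems.
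\end{abstract}

\section{Introduction}
An ordered weighted average (OWA), or ordered median, sorts $m$ values and weights each of them according to its rank. The maximum, the median, the $k$-centrum, trimmed means and the range all arise in this way, which explains the role of these operators in decision making \cite{Ya} and location theory \cite{NP}. When the values are rational functions of $x\in\R^n$, the objective is in general neither smooth nor convex.

Blanco, El-Haj-Ben-Ali and Puerto \cite{BEP} encode the sorting by $m^2$ binary variables, clear denominators, and apply the moment approach of \cite{Las,JdK}. Their main theorem asserts convergence, without a rate, and exactness under a family of rank conditions. Their blocks involve $n+2m$ variables. If the denominators are nonconstant, the order is at least $m/2$, so that the first relaxation already has size exponential in $m$.

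Later work removes parts of this difficulty. Convex location problems with monotone weights have compact conic formulations \cite{BPE}. Plain sums of rational functions can be treated with one measure per term \cite{BHL}, and a rate for that hierarchy, which deteriorates with the number of terms, is given in \cite{GWZ}. Semialgebraic objectives can be lifted \cite{LP}, long constraints can be split into partial sums to obtain small blocks \cite{BG}, and rates are known for sparse hierarchies \cite{KMR}. For a fixed polynomial problem, the dense hierarchy is now known to have worst-case error $\Theta(\log^4r/r^2)$ \cite{TB,ZG}. For the lifted problem of \cite{BEP} this rate in $r$ is better than ours, but it concerns blocks with about $r^{n+m^2}$ rows, and its constant depends on $m$ in an unspecified way. As far as we know, no earlier hierarchy for general weights has an error bound that is logarithmic in $m$, or is known to be generically exact.

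Our first goal is to obtain both properties with blocks of at most $\binom{n+1+r}{r}$ rows, whatever $m$ is (Theorem~\ref{main}). For a fixed domain with a linear error bound, and data of bounded degree and slope, order $O(\tau^{-1}\log m)$ gives accuracy $\tau$. Theorem~\ref{sharp} shows that neither factor can be reduced for this hierarchy. Our second goal is to carry the error bounds over to continuous location (Theorem~\ref{loc}).

Several tools are borrowed. Linking measures through their marginals follows \cite{BHL}, and one of our constraints is the $k$-centrum formula of \cite{OT}, also used in \cite{BEP}. Polynomial kernels come from \cite{FF,Slot}, and their use to compare pseudo-moments with measures is close to \cite{TT}. Finite convergence rests on a theorem of Scheiderer \cite{Sch}, in the manner of \cite{Mar,Nie}. What we add is a formulation by counting, a tail estimate that makes counting cost only $\log m$, a local certificate at ties, and the lower bound.

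The paper has five sections. Section~\ref{s:pre} collects known results and proves a smoothing lemma. Section~\ref{s:owa} presents the hierarchy, its convergence and the lower bound. Section~\ref{s:loc} deals with location problems, and Section~\ref{s:con} concludes.

\section{Preliminaries}\label{s:pre}
Let $x=(x_1,\dots,x_n)$, let $z$ be one more variable, and write $\R[x]_t$ for the polynomials of degree at most $t$. Let $B$ be the closed unit ball of $\R^n$, $\Omega=B\times[-1,1]$, $b_1=1-\|x\|^2$ and $b_2=1-z^2$. We put $a_\pm=\max\{\pm a,0\}$. Throughout,
$$\K=\{x:g_0(x)\ge0,\dots,g_\ell(x)\ge0\}\neq\emptyset,\qquad g_0=b_1 .$$
Every set with Putinar's property has this form after scaling. Let $\QM(g)$ be the set of polynomials $\sigma+\sum_j\sigma_jg_j$, where $\sigma$ and the $\sigma_j$ are sums of squares. It contains every polynomial that is positive on $\K$ \cite{Put}, and likewise for $\Omega$ and $b_1,b_2$. We say that $\K$ has a \emph{linear error bound} if $\operatorname{dist}(y,\K)\le c\max_jg_j(y)_-$ for all $y\in B$ and some constant $c$. This holds, for instance, under the Mangasarian--Fromovitz constraint qualification.

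The moment matrix of order $t$ of a linear functional $L$ is $\Mo_t(L)=(L(x^{\alpha+\beta}))_{|\alpha|,|\beta|\le t}$.

\begin{theorem}[Curto and Fialkow \cite{CF}]\label{CF}
If $\Mo_t(L)\succeq0$ and $\operatorname{rank}\Mo_t(L)=\operatorname{rank}\Mo_{t-1}(L)=e$, then on $\R[x]_{2t}$ the functional $L$ is a positive combination of evaluations at $e$ points.
\end{theorem}

\begin{theorem}[Zhao and Gan {\cite[Theorem 1.1]{ZG}}]\label{ZG}
There is a constant $C$, depending only on the $g_j$, such that every $F\in\R[x]_2$ with $|F|\le1$ on $[-4,4]^n$ and $F\ge\delta>0$ on $\K$ has a representation in $\QM(g)$ whose terms have degree at most $C\delta^{-1/2}\log^2(2/\delta)$.
\end{theorem}

This recent preprint is used only for the bounds that contain $\log^2r$.

Let $X\subset\K$ be finite. Call a smooth function $F$ \emph{$X$-positive} on a compact set $Y$, with $X\subset Y\subset 2B$, if $F>0$ on $Y\setminus X$ and $F=0$, $\nabla F=0$, $\nabla^2F\succ0$ on $X$. This property survives perturbations that are small in $C^2(2B)$ and have vanishing $1$-jets on $X$. By Weierstrass approximation and Hermite interpolation, every smooth function is a $C^2(2B)$-limit of polynomials with the same $1$-jets on $X$.

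\begin{lemma}\label{sch}
A polynomial $F$ that is $X$-positive on $\K$ belongs to $\QM(g)$.
\end{lemma}
\begin{proof}
Scheiderer's theorem (\cite[Example 3.18]{Sch}, see also \cite{Mar}) shows that a polynomial which is $X$-positive on $2B$ has the form $\sigma_0+(4-\|x\|^2)\sigma_1$ with sums of squares $\sigma_0,\sigma_1$. Such a polynomial lies in $\QM(g)$. In general, the set $\{x\in2B\setminus X:F(x)\le0\}$ is compact and misses $\K$. Take smooth $\chi_j$, supported in $\{g_j<0\}$, with no common zero on this set. For large $t$, the function $F-t\sum_j\chi_j^2g_j$ is $X$-positive on $2B$. It remains so when the $\chi_j$ are replaced by polynomial approximations as above.
\end{proof}

\subsection{Smoothing of positive functionals}
For $H\subset\R[x,z]$, let $\Pos_r(H)$ be the cone of linear functionals $W$ on $\R[x,z]_{2r}$ such that
$$W(h\,b_1^\alpha b_2^\beta s^2)\ge0\qquad(h\in\{1\}\cup H,\ \ \alpha,\beta\in\{0,1\},\ \ s\in\R[x,z])$$
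whenever the argument has degree at most $2r$. These are semidefinite conditions with at most $\binom{n+1+r}{r}$ rows.

We work on the product of spheres $\Sp=S^n\times S^1\subset\R^{n+3}$, with points $\xi=(x,x_0,z,z_0)$. A polynomial function on $\Sp$ is uniquely of the form $s=a_0+x_0a_1+z_0a_2+x_0z_0a_3$ with $a_i\in\R[x,z]$, and this reduction does not raise the degree. Extend $W$ by $W(s):=W(a_0)$. For $h\in\{1\}\cup H$ and $\deg h+2\deg s\le 2r$ we then have
$$W(hs^2)=W\big(h(a_0^2+b_1a_1^2+b_2a_2^2+b_1b_2a_3^2)\big)\ge0 .$$
Let $d\eta$ be the invariant probability measure on $\Sp$, and let $\theta(\xi,\eta)$ be the sum of the geodesic distances in the two factors. We write $(y,t)\in\Omega$ for the $(x,z)$-coordinates of $\eta$.

\begin{lemma}\label{ker}
For all integers $p,s\ge1$ there is a kernel $\kappa_\eta(\xi)=u_1^2u_2^2$, where $u_i$ is a polynomial of degree at most $s$ in the inner product of the $i$-th components of $\xi$ and $\eta$, such that $u_i^2$ has mean one on its sphere and
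$$\Big(\int\kappa_\eta(\xi)\,\theta(\xi,\eta)^{2p}\,d\eta\Big)^{1/2p}\le\frac{30(n+p)}s .$$
\end{lemma}
\begin{proof}
We use a generalized Jackson kernel on $S^N$. Let $a=N+p$, $M=\lfloor s/a\rfloor+1$ and $F(\theta)=\big(\sin(M\theta/2)/(M\sin(\theta/2))\big)^2$. Then $F^a$ is a polynomial of degree at most $s$ in $\cos\theta$. Moreover $F\le(\pi/M\theta)^2$ on $(0,\pi]$, and $F\ge4/\pi^2$ on $[0,1/M]$. Hence
$$\int_0^\pi F^{2a}\sin^{N-1}\theta\,d\theta\ge\Big(\frac2\pi\Big)^{5a}\frac{M^{-N}}N,\qquad
\int_{10/M<\theta\le\pi}\theta^{2p}F^{2a}\sin^{N-1}\theta\,d\theta\le\Big(\frac{10}M\Big)^{2p}\frac{\pi^{4a}10^{-3a}M^{-N}}{N}.$$
Since $\pi^4(\pi/2)^5<10^3$, the $2p$-th moment of $\theta$ under the normalized kernel $F^{2a}$ is at most $2(10/M)^{2p}\le(15a/s)^{2p}$. Apply this with $N=n$ and $N=1$, and use Minkowski's inequality.
\end{proof}

\begin{lemma}\label{lip}
Let $h\in\R[x,z]_d$, $d\ge1$, satisfy $\|\nabla h\|\le\gamma$ on $\Omega$, and let $\eta\in\Sp$. As a function of $\xi\in\Sp$, $4\gamma^2\|\xi-\eta\|^2-(h(\xi)-h(\eta))^2$ is a sum of squares of polynomials of degree at most $121(n+1)d$.
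\end{lemma}
\begin{proof}
Take the kernel with $p=1$ and $s=60(n+1)d$, and put $\mathcal TG(\xi)=\int\kappa_\zeta(\xi)G(\zeta)\,d\zeta$. By the Funk--Hecke formula, $\mathcal T$ preserves the space of vector-valued polynomial functions of degree at most $d$. On this space, Bernstein's inequality along great circles gives $\|G(\xi)-G(\zeta)\|\le d\,\|G\|_\infty\theta(\xi,\zeta)$. Therefore $\|I-\mathcal T\|\le1/2$ and $\|\mathcal T^{-1}\|\le2$.

Put $v=\xi-\eta$ and $G(\xi)=\int_0^1\nabla h(\eta+\tau v)\,d\tau$, so that $h(\xi)-h(\eta)=\langle v,G(\xi)\rangle$. Since $\Omega$ is convex, $\|G\|_\infty\le\gamma$, and $G'=\mathcal T^{-1}G$ satisfies $\|G'\|_\infty\le2\gamma$. Finally,
$$4\gamma^2\|v\|^2-\langle v,G(\xi)\rangle^2=\int\kappa_\zeta(\xi)\Big[\big(4\gamma^2\|v\|^2-\langle v,G'(\zeta)\rangle^2\big)+\langle v,G'(\zeta)-G(\xi)\rangle^2\Big]d\zeta .$$
The integrand is a sum of squares of polynomials in $\xi$ of degree at most $2s+d$, and so is the integral.
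\end{proof}

Given $p,d\ge1$, we set
\begin{equation}\label{par}
r_0=2p+242(n+1)d,\qquad \eps_r=150(n+p)/r .
\end{equation}
For $r\ge r_0$, take the kernel of Lemma~\ref{ker} with $s=\lfloor r/4\rfloor\ge r/5$. To $W\in\Pos_r(\emptyset)$ we associate the measure $d\widetilde W=W(\kappa_\eta)\,d\eta$. It is positive, has mass $W(1)$, and depends linearly on $W$.

\begin{lemma}\label{smooth}
Let $r\ge r_0$ and $W\in\Pos_r(\emptyset)$, and let $h\in\R[x,z]_d$ satisfy $\|\nabla h\|\le\gamma$ on $\Omega$. Then:
\begin{enumerate}
\item[(i)] $\int W(\kappa_\eta\|\xi-\eta\|^{2j})\,d\eta\le\eps_r^{2j}W(1)$ for $1\le j\le p$;
\item[(ii)] $|W(h)-\int h\,d\widetilde W|\le2\gamma\eps_rW(1)$;
\item[(iii)] if $W\in\Pos_r(h)$, then $\int h_-^{2p}\,d\widetilde W\le(2\gamma\eps_r)^{2p}W(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
All degrees below are admissible because $2s+p+121(n+1)d\le r$.

(i) By rotation invariance, $\int\kappa_\eta(\xi)\|\xi-\eta\|^{2j}d\eta$ is constant on $\Sp$. The constant is at most $\eps_r^{2j}$, since $\|\xi-\eta\|\le\theta$.

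(ii) The difference equals $\int W(\kappa_\eta(h-h(\eta)))\,d\eta$. Apply the Cauchy--Schwarz inequality, Lemma~\ref{lip} and (i).

(iii) Suppose $a:=-h(\eta)>0$, and put $U=4\gamma^2\|\xi-\eta\|^2$. By Lemma~\ref{lip},
$$U-a^2=[U-(h+a)^2]+h^2+2ah$$
is a sum of squares plus a nonnegative multiple of $h$. Multiplying by the sum of squares $\kappa_\eta\sum_{j<p}U^ja^{2(p-1-j)}$ gives $a^{2p}W(\kappa_\eta)\le W(\kappa_\eta U^p)$. Now integrate over $\eta$ and use (i).
\end{proof}

\section{Ordered weighted averages of rational functions}\label{s:owa}
Let $f_i=p_i/q_i$, $i=1,\dots,m$, with $q_i>0$ on $\K$, and let $f_{(1)}(x)\ge\dots\ge f_{(m)}(x)$ be their sorted values. For arbitrary $\lambda_0,\dots,\lambda_m\in\R[x]$ we consider
$$\rho=\min_{x\in\K}\om(x),\qquad\om(x)=\lambda_0(x)+\sum_{k=1}^m\lambda_k(x)f_{(k)}(x).$$
The problem of \cite{BEP} is the case $\lambda_0=0$. After scaling, we may assume that $q_i\ge1$ and $|f_i|\le1$ on $\K$. Put $h_i=p_i-zq_i$, and let $d$ bound the degrees of the $g_j$, the $h_i$, $\lambda_0$ and the $z\lambda_k$. The size of the data is measured by
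$$\Gamma=\max_i\max_\Omega\|\nabla h_i\|\ge1,\qquad\Lambda=\sum_{k=0}^m\Lambda_k,$$
where $\Lambda_0=\max_B\|\nabla\lambda_0\|$ and $\Lambda_k=\max_B(|\lambda_k|+\|\nabla\lambda_k\|)$ for $k\ge1$. For constant weights, $\Lambda=\sum_{k\ge1}|\lambda_k|$. From now on, $p=\lceil\log_4(m+1)\rceil$ in \eqref{par}.

The idea is to describe each order statistic by counting. A functional $L_k$ stands for the law of $(x,f_{(k)}(x))$. It is split into parts $P_{ik},E_{ik},N_{ik}$, according to whether $f_i$ is ranked before, at, or after position $k$. Thus, for $1\le i,k\le m$, we require
\begin{gather}
L_k\in\Pos_r(g_1,\dots,g_\ell),\quad P_{ik}\in\Pos_r(h_i),\quad E_{ik}\in\Pos_r(h_i,-h_i),\quad N_{ik}\in\Pos_r(-h_i),\label{c1}\\
P_{ik}+E_{ik}+N_{ik}=L_k,\qquad\sum_iP_{ik}=(k-1)L_k,\qquad\sum_iE_{ik}=L_k,\label{c2}\\
L_k=L\ \text{ on }\R[x]_{2r}.\label{c3}
\end{gather}
Two further groups of constraints, which involve only $x$, will give finite convergence. Write $Z_k(s)=L_k(zs)$ for $s\in\R[x]$, and $S_k=Z_1+\dots+Z_k$. For functionals on polynomials in $x$, let $W\succeq0$ mean that $W(s^2)\ge0$ and $W(b_1s^2)\ge0$. We introduce functionals $R_{ik}$ on $\R[x]_{2r}$, standing for $(f_i-f_{(k)})_+$, and require
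\begin{gather}
R_{ik}(q_is)=P_{ik}(h_is)\ \ (s\in\R[x]),\qquad0\preceq R_{ik}\preceq2L,\label{c4}\\
S_k=kZ_k+\sum_iR_{ik},\qquad Z_k\succeq Z_{k+1}\ \ (k<m).\label{c5}
\end{gather}
Each condition is imposed on all test polynomials for which its terms are defined. A family satisfying \eqref{c1}--\eqref{c5} is a \emph{solution of order $r$}. For $r\ge d$, the relaxation is
\begin{equation}\tag{$\Q_r$}
\min\Big\{L(\lambda_0)+\sum_kZ_k(\lambda_k):\ \text{\eqref{c1}--\eqref{c5}},\ L(1)=1\Big\}.
\end{equation}
It has $O(m^2+m\ell)$ blocks, each with at most $\binom{n+1+r}{r}$ rows.

\begin{proposition}\label{basic}
The minimum in $(\Q_r)$ is attained, and $\min\Q_r\le\min\Q_{r+1}\le\rho$. Moreover, let $w=\sigma_0+b_1\sigma_1$ with sums of squares $\sigma_0,\sigma_1\in\R[x]$ and both terms of degree at most $2t$. Replacing each functional $W$ by $W(w\,\cdot)$ turns a solution of order $r$ into a solution of order $r-t$.
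\end{proposition}
\begin{proof}
Given $x\in\K$, sort the $f_i(x)$, breaking ties arbitrarily. Let $L_k$ be evaluation at $(x,f_{(k)}(x))$. Let $P_{ik}$, $E_{ik}$ or $N_{ik}$ equal $L_k$ according to the position of $i$, the other two being zero, and let $R_{ik}=(f_i(x)-f_{(k)}(x))_+L$. This \emph{point solution} is feasible and has value $\om(x)$. The conditions involving $b_1,b_2$ bound the diagonal of each moment matrix by $2L(1)$, so the feasible set is compact. Monotonicity follows by restriction. For the last claim, multiply the test polynomials by $w$ and note that $b_1^2$ is a square.
\end{proof}

Put $V_{ik}=P_{ik}+E_{ik}$. By \eqref{c2}, $\sum_iV_{ik}=kL_k$, and $\sum_{i\notin I}V_{ik}=\sum_{i\in I}N_{ik}$ whenever $|I|=k$. For such $I$, and for $\varphi_1,\dots,\varphi_m,w\in\R[x]$ and $c\in\R[x,z]$ of admissible degrees, it follows that
\begin{equation}\label{id}
kZ_k(w)+\sum_iV_{ik}((\varphi_i-z)w)-\sum_{i\in I}L(\varphi_iw)=\sum_{i\notin I}V_{ik}((\varphi_i-c)w)+\sum_{i\in I}N_{ik}((c-\varphi_i)w).
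\end{equation}

\begin{remark}
Imposing \eqref{c2} on all test polynomials matters. In the sparse relaxation printed in the arXiv version of \cite{BEP}, the assignment equations for the binary variables $w_{ij}$ hold only in the mean, which does not suffice for convergence. Take $\K=[-1,1]$, $f_1=x$, $f_2=-x$ and $(\lambda_1,\lambda_2)=(1,0)$, so that $\rho=0$. The equal mixture of the points $\{x=1,\ w_{21}=w_{22}=1\}$ and $\{x=-1,\ w_{11}=w_{12}=1\}$, with the other $w_{ij}$ zero, is feasible at every order and has value $-1$. The dense relaxation of the lifted problem, with localized equations, does converge.
\end{remark}

\subsection{Convergence of the relaxations}
\begin{defn}
A global minimizer $x^*$ is \emph{nondegenerate} if, for each permutation $\sigma$ with $f_{\sigma(1)}(x^*)\ge\dots\ge f_{\sigma(m)}(x^*)$, it satisfies linear independence of the active gradients, strict complementarity and the second order sufficient condition in the smooth problem
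\begin{equation}\tag{${\rm P}_\sigma$}
\min\Big\{\lambda_0+\sum_k\lambda_kf_{\sigma(k)}:\ g_j\ge0\ (0\le j\le\ell),\ \ f_{\sigma(k)}-f_{\sigma(k+1)}\ge0\ (k<m)\Big\}.
\end{equation}
\end{defn}

Ties among the $f_i(x^*)$ are allowed, and there may be several minimizers.

\begin{theorem}\label{main}
Let $C_\K$ denote constants that depend only on $g_0,\dots,g_\ell$.

{\rm(a)} $\min\Q_r\uparrow\rho$. For $r\ge r_0$,
$$0\le\rho-\min\Q_r\le\Lambda\Gamma\,\frac{1200\,(n+\lceil\log_4(m+1)\rceil)+C_\K\log^2r}{r}.$$
If $\K$ has a linear error bound, then $\rho-\min\Q_r\le C_\K\Lambda\Gamma\log(2m)/r$. Both bounds remain valid if only \eqref{c1}--\eqref{c3} are kept, and only for a nonempty set of ranks $k$ containing those with $\lambda_k\ne0$.

{\rm(b)} If an optimal solution of $(\Q_r)$ satisfies
\begin{equation}\label{flat}
\operatorname{rank}\Mo_t(L)=\operatorname{rank}\Mo_{t-1}(L)\quad\text{for some }1\le t\le r-d,
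\end{equation}
then $\min\Q_r=\rho$, and the points given by Theorem~\ref{CF} are global minimizers.

{\rm(c)} If all global minimizers are nondegenerate, then for all large $r$ we have $\min\Q_r=\rho$, and every optimal solution satisfies \eqref{flat}.

{\rm(d)} Replace $\lambda_0$, $g_j$ $(j\ge1)$ and $f_i$ by $\lambda_0+\langle a,x\rangle$, $g_j+\beta_j$ and $f_i+\gamma_i$. For almost every $(a,\beta,\gamma)$ such that the new domain is nonempty and the $q_i$ are positive on it, all global minimizers are nondegenerate.
\end{theorem}

\begin{proof}[Proof of {\rm(a)}]
Take a feasible solution and write $\eps=\eps_r$. Integrating $\kappa_\eta$ over the $S^1$-component of $\eta$ leaves a polynomial in $(x,x_0)$. So, by \eqref{c3}, the coordinate $y$ has the same law under all the probability measures $\widetilde L_k$. Let $\delta(y)=\operatorname{dist}(y,\K)$, let $\bar\delta$ be its mean under this law, and let $\hat y$ be the lexicographically first point of $\K$ nearest to $y$.

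\emph{Counting.} Fix $k$ and put
$$Y_k(\eta)=\big(|t-f_{(k)}(\hat y)|-\Gamma\delta(y)\big)_+,\qquad V'_{ik}=N_{ik}+E_{ik}.$$
Suppose $t\ge f_{(k)}(\hat y)$, and let $I$ index the $m-k+1$ smallest values $f_i(\hat y)$. For $i\in I$ we have
$$-h_i(\hat y,t)=q_i(\hat y)(t-f_i(\hat y))\ge t-f_{(k)}(\hat y),$$
and so $h_i(y,t)_-\ge Y_k$. The measures $\widetilde V_{ik}$ are each at most $\widetilde L_k$, and they sum to $k\widetilde L_k$. Only $k-1$ indices lie outside $I$, so the densities satisfy $\sum_{i\in I}\widetilde V_{ik}\ge\widetilde L_k$ at $\eta$. If $t<f_{(k)}(\hat y)$, the same argument applies to the $k$ largest values and to the $V'_{ik}$, which sum to $(m-k+1)L_k$. In both cases
$$Y_k^{2p}\,d\widetilde L_k\le\sum_i(h_i)_-^{2p}\,d\widetilde V_{ik}+\sum_i(h_i)_+^{2p}\,d\widetilde V'_{ik}.$$
Now $V_{ik}\in\Pos_r(h_i)$ and $V'_{ik}\in\Pos_r(-h_i)$, and their masses add up to $m+1$. Lemma~\ref{smooth}(iii) and Jensen's inequality give
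$$\int Y_k\,d\widetilde L_k\le(m+1)^{1/2p}\,2\Gamma\eps\le4\Gamma\eps .$$

\emph{The objective.} We have $|\lambda_0(\hat y)-\lambda_0(y)|\le\Lambda_0\delta$ and
$$|\lambda_k(\hat y)f_{(k)}(\hat y)-\lambda_k(y)t|\le\Lambda_k(\delta+\Gamma\delta+Y_k).$$
The mean of $\om(\hat y)$ is at least $\rho$. Applying Lemma~\ref{smooth}(ii) to $\lambda_0$ and to the $z\lambda_k$, we obtain
\begin{equation}\label{gap}
\rho-L(\lambda_0)-\sum_kZ_k(\lambda_k)\le\Lambda\Gamma(6\eps+2\bar\delta).
\end{equation}

\emph{The distance to $\K$.} Lemma~\ref{smooth}(iii) gives $\int(g_j)_-\,d\widetilde L_k\le C_\K\eps$ for each $j$. Under a linear error bound, this yields $\bar\delta\le C_\K\eps$ and the second estimate. In general, \L ojasiewicz's inequality $\delta\le c\max_j(g_j)_-^\alpha$ on $B$, with some $0<\alpha\le1$, yields $\bar\delta\le C_\K\eps^\alpha$. This already proves convergence.

For the first estimate, note that the quadratics $\|x-y\|^2-\delta(y)^2$, $y\in B$, are nonnegative on $\K$ and have bounded coefficients. Take $e=C_\K\log^4r/r^2$. By Theorem~\ref{ZG}, each $\|x-y\|^2-\delta(y)^2+e$ has a representation in $\QM(g)$ of degree at most $r$. (Finitely many small orders are absorbed in $C_\K$, since $\delta\le2$.) Multiply by $\kappa_\eta$, apply $L_k$ and integrate. Lemma~\ref{smooth}(i) gives $\int\delta^2d\widetilde L_k\le\eps^2+e$, so that $\bar\delta\le\eps+\sqrt e$. Insert this in \eqref{gap}.

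The argument used only \eqref{c1}--\eqref{c3}, and only for the stated ranks.
\end{proof}

\begin{proof}[Proof of {\rm(b)}]
Let $x^1,\dots,x^e$ be the points and $c_a>0$ their masses. Since $\Mo_{t-1}(L)$ has rank $e$, there are $s_a\in\R[x]_{t-1}$ with $s_a(x^b)=\delta_{ab}$. Replacing the last one, we may assume $\sum_as_a=1$. We have $L(s_a^2\|x-x^a\|^2)=0$.

Each functional $W$ among $L_k,P_{ik},E_{ik},N_{ik},R_{ik}$ satisfies $0\le W(s^2)\le2L(s^2)$ for $s\in\R[x]$. By the Cauchy--Schwarz inequality, $W(s_a\varphi)=W(s_a\varphi(x^a,z))$ whenever $\deg\varphi\le r+1$. Apply this to $\varphi$ and to $s_a\varphi$, where $\deg\varphi\le d$. We get
$$W(\varphi)=\sum_aW(s_a^2\varphi),\qquad W(s_a^2\varphi)=W(s_a^2\varphi(x^a,z)).$$
Fix $a$ and put $w=s_a^2$. First, $c_ag_j(x^a)=L(g_jw)\ge0$, so $x^a\in\K$. Next let $\varphi_i=f_i(x^a)$. Dividing by $q_i(x^a)$ in \eqref{c1} and \eqref{c4} gives
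$$R_{ik}(w)=V_{ik}((\varphi_i-z)w)\ge0,\qquad N_{ik}((z-\varphi_i)w)\ge0 .$$
Let $I$ index the $k$ largest $\varphi_i$. By \eqref{c5}, the left side of \eqref{id} is $S_k(w)-c_a\sum_{i\in I}\varphi_i$. The right side is nonnegative for $c=z$ and nonpositive for $c=f_{(k)}(x^a)$, so it vanishes. Hence $Z_k(w)=c_af_{(k)}(x^a)$ for all $k$. It follows that $\rho\ge\min\Q_r=\sum_ac_a\om(x^a)\ge\rho$, which proves (b).
\end{proof}

Part (c) needs a local inequality. For a solution, not necessarily normalized, put
$$\Phi=L(\lambda_0-\rho)+\sum_kZ_k(\lambda_k).$$

\begin{lemma}\label{local}
Let $x^*$ be a nondegenerate global minimizer. There are $c,C>0$ such that every solution of sufficiently large order satisfies $\Phi\ge L(c\|x-x^*\|^2-C\|x-x^*\|^4)$.
\end{lemma}
\begin{proof}
\emph{Multipliers.} Split the indices into groups on which $f_i(x^*)$ is constant, and let $T=\{k<m:f_{(k)}(x^*)=f_{(k+1)}(x^*)\}$. For a permutation $\sigma$ that sorts the $f_i(x^*)$, the Lagrangian of $({\rm P}_\sigma)$ is
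$$\mathcal L=\lambda_0+\sum_k(\lambda_k-\tau_k+\tau_{k-1})f_{\sigma(k)}-\sum_j\mu_jg_j .$$
Here $\tau_k>0$ for $k\in T$ and $\tau_k=0$ otherwise, and $\mu_j>0$ exactly for the active $g_j$. Put $v_{\sigma(k)}=\lambda_k(x^*)-\tau_k+\tau_{k-1}$. Stationarity at $x^*$ reads
$$\nabla\lambda_0+\sum_kf_{(k)}\nabla\lambda_k+\sum_iv_i\nabla f_i=\sum_j\mu_j\nabla g_j .$$
The sum of the $v_i$ over a group does not depend on $\sigma$. Subtracting these equations for two permutations therefore gives a relation among the active gradients, and linear independence shows that $v$ does not depend on $\sigma$. So we can choose $\sigma$ such that $v_{\sigma(k)}$ is nonincreasing within each group. We relabel so that this $\sigma$ is the identity.

\emph{Negligible terms.} Put $\Delta=\sum_{k\in T}(Z_k-Z_{k+1})\succeq0$ and $A_j=L(\|x-x^*\|^j)$ for $j=2,4$. For linear expressions $X,Y$ in a solution, write $X\lesssim Y$ if for each $\omega>0$ there is $C$ such that
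$$X\le Y+\omega(A_2+\Delta(1))+CA_4$$
for all solutions of large enough order. Write $X\approx Y$ if this holds in both directions.

Let $\mathfrak m$ be the ideal generated by the coordinates of $x-x^*$. Then $W(h)\approx0$ for every $h\in\mathfrak m^3$ and every $W$ among $L_k,P_{ik},E_{ik},N_{ik},R_{ik}$. Indeed, if $e_1,e_2,e_3$ are such coordinates and $u$ is a polynomial, then
$$|W(e_1e_2e_3u)|\le\omega L_k(e_1^2)+\omega^{-1}L_k((e_2e_3u)^2)\le\omega A_2+CA_4 .$$
The last step uses Putinar's theorem for $C'-u^2$ on $\Omega$, with $C'$ large.

\emph{Partial sums.} Let $\varphi_i$ and $u_i$ be the quadratic Taylor polynomials of $f_i$ and $q_i^{-1/2}$ at $x^*$, and put $F_i(s)=L(\varphi_is)$. Modulo $\mathfrak m^3$ we have $u_i^2q_i\equiv1$ and $u_i^2h_i\equiv\varphi_i-z$. For fixed $s\in\R[x]$, constraints \eqref{c1} and \eqref{c4} thus give
$$R_{ik}(s^2)\approx V_{ik}((\varphi_i-z)s^2)\gtrsim0,\qquad N_{ik}((z-\varphi_i)s^2)\gtrsim0 .$$
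By \eqref{c5}, and \eqref{id} with $c=z$,
\begin{equation}\label{maj}
S_k(s^2)\gtrsim\sum_{i\in I}F_i(s^2)\qquad\text{whenever }|I|=k .
\end{equation}
Now take $I=\{1,\dots,k\}$ and a constant $c$ in \eqref{id}. If $k\notin T$, choose $c<f_k(x^*)$, with $c>f_{k+1}(x^*)$ if $k<m$. If $s(x^*)=0$, choose $c=f_k(x^*)$. In either case, every argument on the right side of \eqref{id} is minus a square modulo $\mathfrak m^3$. Hence
\begin{equation}\label{eq}
S_k(s^2)\approx\sum_{i\le k}F_i(s^2)\qquad\text{if }k\notin T\text{ or }s(x^*)=0 .
\end{equation}

\emph{Ties.} Let $e\in\R[x]$ vanish at $x^*$. By \eqref{eq}, $Z_k(e^2)\approx f_k(x^*)L(e^2)$, so that $\Delta(e^2)\approx0$. Let $i,k$ belong to a group $\{a,\dots,b\}$. Apply \eqref{maj} to $\{1,\dots,a-1,i\}$ and to $\{1,\dots,b\}\setminus\{i\}$, and \eqref{eq} to $a-1$ and $b$ (with $S_0=0$). This gives $Z_b(s^2)\lesssim F_i(s^2)\lesssim Z_a(s^2)$. Since $Z_b\preceq Z_k\preceq Z_a$, we get $\pm(Z_k-F_i)(s^2)\lesssim\Delta(s^2)$. From $4te=(t+e)^2-(t-e)^2$ we deduce, for every $t>0$,
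$$\pm(Z_k-F_i)(e)\lesssim\frac t2\Delta(1)+\frac1{2t}\Delta(e^2).$$
As $t$ is arbitrary,
\begin{equation}\label{tie}
Z_k(e)\approx F_i(e)\qquad\text{if $e(x^*)=0$ and $i,k$ lie in the same group.}
\end{equation}

\emph{Conclusion.} By the definition of $v$,
$$\Phi=L(\lambda_0-\rho)+\sum_kZ_k(\lambda_k-\lambda_k(x^*))+\sum_kv_kZ_k(1)+\sum_{k\in T}\tau_k(Z_k-Z_{k+1})(1).$$
Apply \eqref{tie} to the first sum. In the second, summation by parts gives $\sum_kv_kZ_k(1)\gtrsim\sum_kv_kF_k(1)$. Here we use \eqref{maj} for $k\in T$, where $v_k\ge v_{k+1}$, and \eqref{eq} for $k\notin T$. The third sum is at least $\tau\Delta(1)$ for some $\tau>0$. Since $\mathcal L(x^*)=\rho$ and $\nabla\mathcal L(x^*)=0$, we obtain
$$\Phi\gtrsim L(H)+\sum_j\mu_jL(g_j)+\tau\Delta(1),\qquad H=\tfrac12(x-x^*)^{\!\top}\nabla^2\mathcal L(x^*)(x-x^*).$$
Let $\mathcal E$ be the set of linear parts at $x^*$ of the active constraints of $({\rm P}_\sigma)$. If $e\in\mathcal E$ comes from $f_k-f_{k+1}$, then $L(e^2)\approx F_k(e)-F_{k+1}(e)\approx0$ by \eqref{tie}. If $e$ comes from $g_j$, then $L(g_j(1-tg_j)^2)\ge0$ gives $L(g_j)\gtrsim2tL(e^2)$ for every $t$. Therefore, for every $t$,
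$$\Phi\gtrsim L\Big(H+t\sum_{e\in\mathcal E}e^2\Big)+\tau\Delta(1).$$
By the second order condition, $H+t\sum_{e}e^2$ is a positive definite form in $x-x^*$ for large $t$. Thus $\Phi\gtrsim2cA_2+\tau\Delta(1)$ for some $c>0$, and we take $\omega=\min\{c,\tau\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}{\rm(c)}]
Nondegenerate minimizers are isolated, so they form a finite set $X=\{x^1,\dots,x^e\}$. Let $\phi_a=c\|x-x^a\|^2-C\|x-x^a\|^4$ be given by Lemma~\ref{local}, with common constants. Choose smooth functions $0\le\chi_a\le1$ with disjoint supports, such that $\phi_a\ge\frac c2\|x-x^a\|^2$ on the support of $\chi_a$. We require that $\chi_a=1$ only at $x^a$, and that this maximum is nondegenerate. Then $w=1-\sum_a\chi_a^2$ is $X$-positive on $B$. On a small open ball $U_a$ around $x^a$ we have $\chi_a^2\ge1/2$ and $w\le C'\|x-x^a\|^2$.

For $\omega>0$, choose a polynomial $\psi$ with $\om-\rho-\omega<\psi<\om-\rho$ on $\K$. We claim that, for small $\omega$,
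$$G=\sum_a\chi_a^2\phi_a+w\psi$$
is $X$-positive on $\K$. On $\K\setminus\bigcup_aU_a$, both $w$ and $\psi$ are positive. On $\K\cap U_a$ we have $G\ge(c/4-C'\omega)\|x-x^a\|^2$. Finally, $G$ has a vanishing $1$-jet at $x^a$, and its Hessian there is $2cI+\psi(x^a)\nabla^2w(x^a)$, with $|\psi(x^a)|<\omega$. This proves the claim.

Fix such a $\psi$, and replace the $\chi_a$ by close polynomial approximations with the same $1$-jets on $X$. Then $w$ and $G$ become polynomials and remain $X$-positive. Put $\Pi=\prod_a\|x-x^a\|^2$. By Lemma~\ref{sch}, $w=\sigma_0+b_1\sigma_1$ with sums of squares $\sigma_0,\sigma_1$, and $G-c'\Pi\in\QM(g)$ for some $c'>0$.

Apply the convergence statement of (a) with $\lambda_0-\rho-\psi$ in place of $\lambda_0$. The new problem has a positive minimum, so $\Phi\ge L(\psi)$ for all solutions of large order. This includes unnormalized ones, by scaling, since $L(1)=0$ forces the zero solution.

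By Proposition~\ref{basic}, a solution of large order is the sum of its multiples by the $\chi_a^2$ and by $w$, and these are again solutions of large order. Use Lemma~\ref{local} for the former and $\Phi\ge L(\psi)$ for the latter. Adding up,
$$\Phi\ge L(G)\ge c'L(\Pi)\ge0 .$$
So $\min\Q_r=\rho$, and $L(\Pi)=0$ for every optimal solution. Then all the products $\prod_a(x_{j_a}-x^a_{j_a})$ lie in the kernel of $\Mo_e(L)$. Their leading terms include every monomial of degree $e$, so \eqref{flat} holds with $t=e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}{\rm(d)}]
We adapt the argument of \cite{SR}, working on the open set where all $q_i>0$. Fix $\sigma$. The parameters $(\beta,\gamma)$ shift the constraints of $({\rm P}_\sigma)$ other than $g_0$ independently of each other. Apply Sard's theorem to each subfamily of them, on the open set and on its intersection with $\{g_0=0\}$. For almost every $(\beta,\gamma)$, the active gradients are then linearly independent at all feasible points.

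Fix such $(\beta,\gamma)$ and a set of active constraints. The pairs consisting of a feasible point with this active set and a vector of multipliers form an $n$-dimensional manifold. Map each pair to the vector $a$ for which it is stationary. Almost every $a$ is a regular value and avoids the images of the hypersurfaces on which a multiplier vanishes. This means strict complementarity, and a nonsingular Hessian of the Lagrangian on the tangent space. At a minimizer this Hessian is semidefinite, hence definite. There are finitely many permutations and active sets, and the exceptional set is semialgebraic, so Fubini's theorem completes the proof.
\end{proof}

\begin{remark}
For a prescribed accuracy, the number of blocks can be made linear in $m$. Given $0<\tau\le1$, cut the ranks into consecutive intervals, closing an interval as soon as its $\Lambda_k$ add up to at least $\tau\Lambda$. Move all the weights of an interval to its last rank. At most $1+1/\tau$ weights remain, and $\Lambda$ does not increase. The objective changes by at most $\tau\Lambda(f_{(1)}-f_{(m)})\le2\tau\Lambda$. Hence, for fixed $d$, $\Gamma$ and a fixed $\K$ with a linear error bound, accuracy $O(\tau\Lambda)$ is reached with $O(m/\tau)$ blocks of $O((\tau^{-1}\log2m)^{n+1})$ rows.
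\end{remark}

\subsection{Sharpness of the rate}
The following bound holds for the full relaxation, including \eqref{c4} and \eqref{c5}.

\begin{theorem}\label{sharp}
There are absolute constants $c,C>0$ with the following property. For all $m\ge4$ and $r\ge C\log m$ there is an instance on the unit disc, with polynomial $f_i$, constant weights, $\Lambda,\Gamma\le2$ and $r_0\le r$, such that $\rho-\min\Q_r\ge c\log m/r$.
\end{theorem}
\begin{proof}
We identify measures with the functionals they define. To \emph{use $\mu$ at rank $k$} means to average the rank-$k$ functionals of the point solutions over $\mu$.

\emph{Bounded $m$.} Take the four functions $(\pm3\pm x_1)/4$ and $m-4$ copies of $-1$. Let $\lambda_1=\lambda_4=1$, the other weights being zero. Then $\om\equiv0$. By Bernstein's theorem, $|u|$ is at uniform distance at least $c_1/r$ from $\R[u]_{2r}$ on $[-1,1]$ (see \cite{DL}). By duality, there are probability measures $\mu,\mu'$ on the segment $\{x_2=0\}$ of the disc that agree on $\R[x]_{2r}$ and satisfy $\int|x_1|\,d(\mu'-\mu)\ge2c_1/r$. Use $\mu$ at ranks $1,2$ and $\mu'$ at the others. Since $f_{(1)}+f_{(2)}=3/2$, both measures give the same $S_2$. Also $Z_2\succeq0\succeq Z_3$. So all constraints hold, and the value is at most $-c_1/(2r)$. This settles any bounded range of $m$.

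\emph{Large $m$.} Let $U_\pm=\pm[1/2,1]$, and let $\mu=\mu_++\mu_-$ be Lebesgue measure on $U_+\cup U_-$. Consider a functional on $\R[u]_{D+1}$ whose values on monomials lie in $[-1,1]$. Expanding in the Legendre polynomials of $U_+$, or of $U_-$, represents it on that interval by a signed density bounded by $C_0^{D+1}$, with an absolute constant $C_0>1$. Put
$$\nu=\lfloor m/2\rfloor-1,\qquad D=\lfloor\log\nu/\log C_0\rfloor-1,\qquad J=\lceil2r/D\rceil .$$
Define $\Psi$ on $\R[u]_{D+1}$ by $\Psi(1)=0$ and $\Psi(us)=\mu(s)/2$. Since $C_0^{D+1}\le\nu$, there are positive measures $\alpha_\pm,\mu'_\pm$ on $U_\pm$ and $\beta_\pm$ on $U_\mp$ that represent, on $\R[u]_{D+1}$,
$$\alpha_\pm=\mu_\pm+\frac{\mu\pm\Psi}{2\nu},\qquad\beta_\pm=\mu_\mp-\frac{\mu\pm\Psi}{2\nu},\qquad\mu'_\pm=\mu_\pm\pm\frac\Psi{2\nu}.$$
With $\alpha=\alpha_++\alpha_-$ and $\mu'=\mu'_++\mu'_-$, we get on $\R[u]_D$
\begin{equation}\label{mom}
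\alpha_\pm+\beta_\pm=\mu'=\mu,\qquad\nu\alpha=(\nu+1)\mu,\qquad\nu|u|\alpha=\nu|u|\mu'=\nu|u|\mu+\mu/2 .
\end{equation}
Now let $u=\operatorname{Re}(x_1+\mathrm ix_2)^J$, which equals $\cos J\theta$ on the unit circle. Lift each measure to the measure on the circle that is invariant under $\theta\mapsto-\theta$ and $\theta\mapsto\theta+2\pi/J$. Averaging an element of $\R[x]_{2r}$ over these symmetries gives an element of $\R[u]_D$. So \eqref{mom} holds on $\R[x]_{2r}$.

The instance has $\nu$ copies of each of $u/J$ and $-u/J$, the constants $1/(2J)$ and $0$, and the constant $-1$ if $m$ is odd. The only nonzero weight is $\lambda_{k_0}=-1$, where $k_0=\nu+2$. Since $f_{(k_0)}\equiv0$, we have $\rho=0$. Also $\Gamma\le\sqrt2$. For large $m$ and $C$ we have $2\le d=J\le3r/D$, and hence $r_0\le r$.

Use $\mu$ at the ranks $k<k_0$ and $\mu'$ at the ranks $k>k_0$. At rank $k_0$, place all measures at height $z=1/(2J)$, let $L_{k_0}=\mu$, and take
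$$(P,E,N)=\begin{cases}(\alpha_\pm,0,\beta_\pm)&\text{for the copies of }\pm u/J,\\(0,\mu,0)&\text{for }1/(2J),\\(0,0,\mu)&\text{for the other constants.}\end{cases}$$
Put $R_{ik_0}=(f_i-z)P_{ik_0}$. The supports of the measures and \eqref{mom} give \eqref{c1}--\eqref{c4}. The order constraints hold because $Z_{k_0-1}=Z_{k_0}\succeq0\succeq Z_{k_0+1}$.

It remains to check the equation in \eqref{c5} for $k\ge k_0$. We have $JS_{k_0}=\nu|u|\mu+\mu$. By \eqref{mom}, this equals $\nu|u|\alpha+\mu/2$, which is $J(k_0Z_{k_0}+\sum_iR_{ik_0})$. It also equals $\nu|u|\mu'+\mu'/2$, which is the value of $JS_{k_0}$ when $\mu'$ is used at all ranks. So \eqref{c5} holds at $k_0$ and at all later ranks. The value of this solution is $-1/(2J)\le-D/(6r)$, and $D\ge c_2\log m$.
\end{proof}

When $2r\le D$, the same construction works with $J=1$ and gives a gap of $1/2$. Thus an order proportional to $\log m$ is needed for constant accuracy even when all the $f_i$ are affine.

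\section{Ordered median location problems}\label{s:loc}
Let $a_1,\dots,a_m\in\R^n$ be demand points, and let $f_i(x)=\omega_i\|x-a_i\|$ be the weighted Euclidean distances. We scale so that $0<\omega_i\le1$ and $f_i\le1$ on $\K$. The weights $\lambda_k$ are still arbitrary, which covers the Weber, center, $k$-centrum, trimmed-mean and range problems over nonconvex regions.

These $f_i$ are not rational, but no new variables are needed. Put $h_i=\omega_i^2\|x-a_i\|^2-z^2$. Let $(\Q^{\rm loc}_r)$ have the objective of $(\Q_r)$ and the constraints \eqref{c1}--\eqref{c3}, $L(1)=1$ and $L_k\in\Pos_r(z)$.

\begin{theorem}\label{loc}
For $r\ge r_0$ we have $0\le\rho-\min\Q^{\rm loc}_r\le C_\K\Lambda(\log2m+\log^2r)/r$. The term $\log^2r$ can be omitted if $\K$ has a linear error bound.
\end{theorem}
\begin{proof}
The point solutions are feasible, which gives the first inequality. Let $h=\pm h_i$, and let $a(\eta)$ be the distance from $(y,t)$ to $\{h\ge0\}$. The quadratic $h$ takes positive values. By the S-lemma \cite{PT}, $\|\xi-\eta\|^2-a(\eta)^2$ is a sum of squares plus a nonnegative multiple of $h$. The proof of Lemma~\ref{smooth}(iii) then gives $\int a^{2p}d\widetilde W\le\eps_r^{2p}W(1)$ for $W\in\Pos_r(h)$.

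The function $f_i(x)-|z|$ is $\sqrt2$-Lipschitz and has the sign of $h_i$. So the counting step in the proof of Theorem~\ref{main}(a), applied at $(y,|t|)$, yields
$$\int\big||t|-f_{(k)}(y)\big|\,d\widetilde L_k\le2\sqrt2\,\eps_r .$$
Moreover $\int t_-\,d\widetilde L_k\le2\eps_r$ by Lemma~\ref{smooth}(iii), and $f_{(k)}$ is $1$-Lipschitz. Hence $\int|t-f_{(k)}(\hat y)|\,d\widetilde L_k\le7\eps_r+\bar\delta$. As in \eqref{gap}, the error is at most $\Lambda(9\eps_r+2\bar\delta)$, and the estimates for $\bar\delta$ are unchanged.
\end{proof}

\section{Conclusions}\label{s:con}
Describing order statistics by counting leads to relaxations of polynomial size in $m$, with a single auxiliary variable. Under a linear error bound, their worst-case error is of order $\log m/r$, and for rational functions they are generically exact at a finite order.

We do not know whether the term $\log^2r$ is necessary for degenerate domains, and we give no bound on the order at which exactness occurs. Theorem~\ref{sharp} concerns this hierarchy only. The constants have not been optimized, and we have carried out no numerical experiments. Location problems with other $\ell_\tau$-norms are a natural next case.

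\end{document}
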